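# Guidance as Quantization: Retrained Kernel Denoisers with a Small Random Bias Collapse to About $N/w^2$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance matching reads guidance as amplifying the difference between the training errors of two denoisers. Its analysis resamples these errors, whereas a deployed sampler keeps one pair of models. We ask how many different samples that pair can produce.

We take a smooth positive data density in any fixed dimension and the exact posterior means of two training sets of size $N$. We run continuous-time DDIM and stop before either model memorizes. Each model alone is then accurate in total variation. We prove that when $|w|$ is well above the variance-matched scale of the last noise level, and $w^2\ll N$, nearly all guided samples fall into $\Theta(N/w^2)$ clusters of stretched-exponentially small radius. The law holds for both signs of $w$ and extends to guidance by a checkpoint.

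The upper bound is a smoothed analysis. It assumes an input-independent random bias of arbitrarily small relative size $\rho$ in the denoiser, and loses a factor $\operatorname{polylog}(1/\rho)$. The lower bound needs no bias. In one dimension and in the large-data limit, we remove the bias from the upper bound too, at a polylogarithmic cost.

## 1. Introduction

Diffusion samplers usually run with guidance [1, 2], which replaces a denoiser $D_1$ by

$$D_w=D_0+w\,(D_1-D_0).\tag{1}$$

Backour et al. [3] propose that $D_1-D_0$ is essentially retraining noise, shaped like the posterior covariance. Their variance-matched scale enlarges this noise to the size of the posterior. They also observe that a fixed pair gives similar errors to nearby inputs, and show experimentally that this costs diversity.

We ask for the size of that cost. *If two models learn the same distribution and differ only through their training samples, how many different outputs does guidance leave?*

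For the exact posterior means of training sets of sizes $N_0$ and $N_1$, the answer is governed by one number,

$$n=\Bigl[w^2\Bigl(\frac1{N_0}\pm\frac1{N_1}\Bigr)\Bigr]^{-1}.\tag{2}$$

The sign is $+$ for independent training sets and $-$ when the first is contained in the second. Strong guidance turns the sampler into a quantizer of the data with about $n$ codewords.

Our results concern smooth positive densities in fixed dimension, large $n$, and a sampler stopped before memorization. In this setting we prove:

- **A collapse.** With a small random bias in the denoiser, strong guidance puts nearly all mass on $O(n)$ tiny clusters. The constant grows only polylogarithmically as the bias shrinks.
- **A matching lower bound.** With or without bias, most guided samples can be matched to data samples within $O(n^{-1/d})$, so $\Omega(n)$ clusters are needed.
- **A version without bias.** In one dimension and for sufficiently large training sets, $n\operatorname{polylog}n$ clusters suffice for the unperturbed sampler.

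## 2. Related Work

**Why does guidance reduce diversity?** Wu et al. [4] prove that guidance lowers entropy on Gaussian mixtures. Chidambaram et al. [5] show that it pushes mass toward the boundary of a class. Ventura et al. [6] analyze distortions in high dimension, and Pfrommer et al. [7] study mode collapse. These works concern conditional guidance, where the two denoisers have different targets. Luo et al. [8] study how guidance activates score errors.

The closest work is [3], which supplies our retraining model, the factor $1/N_0\pm1/N_1$, and the hypothesis that shared errors steer neighboring trajectories together. It does not quantify the loss. We know of no earlier count of the outputs of guidance between two consistent estimators of one distribution.

**Random gradient flows.** Bounding a gradient curve through the rarity of long, nearly critical paths is an idea of Nazarov, Sodin and Volberg [9]. Our saddle argument adapts the coupling of Jin et al. [10], and our counting uses a contracting time in the sense of Pliss [11]. The bias plays the role of the perturbation in smoothed analysis [12]. Common noise can itself synchronize trajectories [13], but our bias causes no collapse when guidance is weak (Theorem 1a).

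## 3. Background

**Data and denoisers.** Let $p$ be a strictly positive $C^2$ density on $\mathbb R^d$ with $p$, $\nabla p$ and $\nabla^2p$ bounded. Write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$ and $p_\sigma=p*\varphi_\sigma$. A set $S_i$ of $N_i$ i.i.d. samples has the kernel density estimate and exact posterior mean

$$\hat p_i(x,\sigma)=\frac1{N_i}\sum_{X\in S_i}\varphi_\sigma(x-X),\qquad D_i=x+\sigma^2\nabla\log\hat p_i .$$

For *independent models*, $S_0$ and $S_1$ are independent and we put $S'=S_1$. For a *checkpoint*, $S_0$ consists of the first $N_0<N_1$ samples of $S_1$ and we put $S'=S_1\setminus S_0$. In both cases let $N=\min(|S_0|,|S'|)$.

**Sampling.** Starting from a seed $x\sim p_1$ at $\sigma=1$, we solve the DDIM equation [14]

$$\sigma\frac{dx}{d\sigma}=x-D_w(x,\sigma)-\rho\,\sigma^2W(\sigma^{-2})\tag{3}$$

down to $\sigma_{\min}$, a power of $1/2$. We assume

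$$N\sigma_{\min}^d\ge N^\alpha\quad\text{for a fixed }\alpha\in(0,1).\tag{4}$$

Thus predictions in the bulk of the data still average many training points.

**The bias.** In (3), $W$ is a standard Brownian motion in $\mathbb R^d$, drawn once and independently of the data. The last term is a continuous, input-independent error of the denoiser, with standard deviation $\rho\sigma$ per coordinate. Setting $\rho=0$ gives ordinary guidance. Given $(S_0,S_1,W)$, the sampler is a deterministic map of its seed. We write $q$ for its output distribution.

## 4. Revisiting the Retraining Model

This section is for orientation and is not used in the proofs. Let $N_i\to\infty$ and then $\sigma\to0$. The delta method gives

$$\operatorname{Cov}(D_i(x))\sim\frac{\sigma^2I}{m_i},\qquad m_i=2(4\pi)^{d/2}N_i\,p(x)\,\sigma^d,$$

while the posterior covariance is asymptotic to $\sigma^2I$. Our denoisers therefore have the error model proposed in [3]. Up to a factor depending on $d$ and $p(x)$, the size of $w(D_1-D_0)$ in posterior standard deviations is the *amplitude*

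$$A(\sigma)=(n\sigma^d)^{-1/2}.$$

Local variance matching corresponds to $A\asymp1$. A constant scale meets this condition at $\sigma\asymp n^{-1/d}$. Below that level, trajectories rapidly climb a random potential.

This alone does not determine the count. As $\sigma$ decreases, the potential acquires finer structure, and it ends with order $\sigma_{\min}^{-d}\gg n$ cells. We must show that a cluster, once formed, rarely divides among them.

## 5. Guidance as Quantization

Write $A_{\min}=A(\sigma_{\min})$ for the amplitude at the last noise level.

**Theorem 1.** *In the setting of Section 3, for every $\epsilon>0$ there is $C=C(d,p,\alpha,\epsilon)$ with the following property. If $N,n\ge C$ and $0\le\rho\le1/C$, then with probability at least $1-\epsilon$ over $(S_0,S_1,W)$:*

**(a) Weak guidance is harmless.** *If $A_{\min}\le1/C$, then $\operatorname{TV}(q,p_{\sigma_{\min}})\le\epsilon$.*

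**(b) At least order $n$ clusters remain.** *If $A_{\min}\ge1$, then $q$ and $p$ have a coupling whose samples are within $Cn^{-1/d}$ with probability at least $1-\epsilon$. Any $k$ balls of radius $n^{-1/d}$ have total $q$-mass at most $\epsilon+Ck/n$.*

**(c) At most order $n$ clusters remain.** *If $\rho>0$ and $A_{\min}\ge C\log^{30}(1/\rho)$, then a $q$-mass of at least $1-\epsilon$ lies in at most*

$$C\,n\,\log^{30(d+4)}(1/\rho)\quad\text{balls of radius}\quad\sigma_{\min}\,e^{-\sqrt{A_{\min}}}.$$

For large $N$, part (a) covers each model alone ($w=1$, or $w=0$ with $n=\infty$). For fixed $\rho$, parts (b) and (c) match up to constants.

**Theorem 2.** *Let $d=1$ and $\rho=0$. For every $\epsilon>0$ there is $C=C(p,\alpha,\epsilon)$ with the following property. Fix $n\ge C$ and $\sigma_{\min}$ with $A_{\min}\ge C\log^{30}n$. For all sufficiently large $N$, and $w$ of either sign satisfying (2), the conclusion of Theorem 1(c) holds with probability at least $1-\epsilon$, with $\log n$ in place of $\log(1/\rho)$.*

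The proofs are in Appendix A. While $A\ll1$, the sampler follows the true marginals. Once $A\gg1$, it spends most of its time near nondegenerate critical points of the potential. It cannot spend much time near saddles, because it leaves them quickly and every departure uses part of a limited energy budget. It therefore stays mostly near maxima, where contraction outweighs all expansion at the next scale.

## 6. What the Inverse-Square Law Predicts

The following statements assume the hypotheses of Theorem 1(c).

**Both directions cost the same order of diversity.** The number $n$ depends only on $w^2$. The negative scales proposed in [3] obey the same bounds as positive ones.

**A late checkpoint preserves more diversity.** Put $r=N_0/N_1$. At equal $w$, a checkpoint multiplies $n$ by $(1+r)/(1-r)$ relative to an independent model. Our constants do not depend on $r$, so the gain is unbounded as $r\to1$.

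**More data does not help at a matched scale.** If $w$ is chosen so that $A(\sigma_0)=1$ at a fixed small level $\sigma_0$, then $n=\sigma_0^{-d}$, whatever the training-set sizes.

**A negligible bias suffices.** Take two independent sets of size $N$, with $\sigma_{\min}\asymp N^{-1/(d+4)}$ and $\rho=N^{-100}$. Let $|w|=N^\beta$ with $2/(d+4)<\beta<1/2$. Nearly all samples then fall into $N^{1-2\beta+o(1)}$ clusters of radius $\exp(-N^{c})$, for some $c>0$.

## 7. Conclusion

For kernel denoisers with a small random bias, retraining noise is enough to make guidance collapse. No conditioning signal or mismatch of targets is involved. The noise level at which a constant scale matches the posterior variance sets the resolution of the output.

**Limitations and future work.** We do not prove the upper bound for $\rho=0$ when $d\ge2$. The bias is used in just one step, to exclude long stays near saddles, and we expect that random training sets already exclude them. Our constants depend on the dimension and are not optimized. Neural networks, finite step sizes and the limit $\sigma_{\min}=0$ are not covered.

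## Appendix A. Proofs

**Conventions.** Probabilities are joint over the training sets, $W$ and the seed, unless we condition explicitly. We bound failure probabilities and expected total variation distances by an absolute multiple of $\epsilon$. Markov's inequality and a renaming of $\epsilon$ then give the theorems.

We choose a ball $\mathcal K$, then a small number $a$, then a large number $A_0$, and finally take $N$, $n$ and $1/\rho$ large. Constants $c,C$ may depend on $d,p,\alpha,\epsilon$ and on an integer $k$ when one is present. They do not depend on $a$ or $A_0$.

### A.1 The size of the error

Put $\tau=\log(1/\sigma)$. The exact flow has velocity $v^\star=\sigma^2\nabla\log p_\sigma$ in $\tau$ and marginals $p_\sigma$. Since $\mathbb E|v^\star|\le\sigma\sqrt d$, its expected length is at most $\sqrt d$. Choose $R$ so that it stays in the centered ball $B_R$ with probability at least $1-\epsilon$, and let $\mathcal K=B_{R+2}$. On any fixed neighborhood of $\mathcal K$ we have $p_\sigma\ge c$ and $\|\nabla v^\star\|\le C\sigma^2$ for all $\sigma\le1$.

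**The potential.** We have $D_w-x=\sigma^2\nabla\Psi$ with $\Psi=w\log\hat p_1+(1-w)\log\hat p_0$. Let $\hat p'$ be the kernel estimate of $S'$ and let $\theta=|S'|/N_1$. Then $\hat p_1=(1-\theta)\hat p_0+\theta\hat p'$, so

$$\Psi=\log\hat p_0+w\theta F(y),\qquad y=\log\frac{\hat p'}{\hat p_0},\qquad F(y)=\frac{\log(1+\theta(e^y-1))}{\theta}.\tag{5}$$

Here $F(0)=0$ and $F'(0)=1$, and each derivative of $F$ is bounded near $0$ uniformly in $\theta$. For both kinds of pair, $1/n=w^2\theta^2(1/N_0+1/|S'|)$.

**Bands and cells.** A *band* is a dyadic range $[\bar\sigma/2,\bar\sigma]\subset[\sigma_{\min},1]$. Within it write

$$A=A(\bar\sigma),\qquad m=N\bar\sigma^d,\qquad u=x/\bar\sigma,\qquad t=(\bar\sigma/\sigma)^2\in[1,4].$$

Then $|w|\theta\asymp A\sqrt m$. Since $A^2\le N$, condition (4) gives $m^{-1/2}\le A^{-\alpha}$. For $w\ne0$, equation (3) becomes

$$\dot u=A\nabla\phi(u,t)+\frac{\rho B(t)}{2t^2},\qquad\phi=\frac{\Psi}{2t^2A},\tag{6}$$

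where $B(t)=\bar\sigma W(t/\bar\sigma^2)$ is a standard Brownian motion.

A *cell* $Q$ is a unit lattice cube in the variable $u$. Let $\|f\|_Q$ be the largest operator norm of a derivative of $f$ of order $0$ to $3$ on $Q\times[1,4]$. Define

$$Y_Q=\sqrt m\,\bigl(\|\hat p_0-p_\sigma\|_Q+\|\hat p'-p_\sigma\|_Q\bigr).$$

At any point, each derivative of $\sqrt m(\hat p_0-p_\sigma)$ is a sum of independent centered terms bounded by $C/\sqrt m$, with total variance at most $C$. The same holds for $\hat p'$. Bernstein's inequality and Sobolev embedding give

$$\mathbb EY_Q^k\le C\quad\text{for every }k.\tag{7}$$

Over all bands, at most $CN$ cells meet $\mathcal K$. By (4) and (7), the event $\mathcal E$ that $Y_Q\le m^{1/4}$ for all of them has probability at least $1-C/N$. On $\mathcal E$, both estimates are bounded below on these cells, and (5) gives

$$\|\Psi-\log p_\sigma\|_Q\le C(A+m^{-1/2})Y_Q,\qquad\|\log p_\sigma\|_Q\le C.\tag{8}$$

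### A.2 High noise

Let $\sigma_c$ be the smallest dyadic level in $[\sigma_{\min},1]$ with $A(\sigma_c)\le a$. It exists when $n\ge a^{-2}$. Write the guided velocity in $\tau$ as $v^\star+b$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $B_{R+1}$ and is supported in $\mathcal K$.

On $\mathcal E$, in a cell $Q$ meeting $\mathcal K$, (8) gives

$$|\nabla_x\cdot b|\le C(A+m^{-1/2})Y_Q,\qquad |b|\le C\bar\sigma(A+m^{-1/2})Y_Q+\rho\bar\sigma|B(t)|.$$

By (7) with $k=2d$, we have $\mathbb E\max_QY_Q\le C\bar\sigma^{-1/2}$ in each band. Summing geometric series over the bands above $\sigma_c$,

$$\mathbb E\,\mathbf 1_{\mathcal E}\int\Bigl(\|\nabla\cdot(p_\sigma\chi b)\|_{L^1}+\sup_{\mathcal K}|b|\Bigr)d\tau\le C(a+N^{-\alpha/2}+\rho).\tag{9}$$

The density $p_\sigma$ solves the continuity equation of $v^\star+\chi b$ with source $\nabla\cdot(p_\sigma\chi b)$. Transport preserves the $L^1$ norm. Hence the first term of (9) bounds the total variation between $p_{\sigma_c}$ and the law of the cut-off flow.

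By Grönwall's inequality, a cut-off trajectory stays within $C\int\sup_{\mathcal K}|b|\,d\tau$ of the exact one while both lie in $\mathcal K$. Suppose this bound is below $1$ and the exact trajectory stays in $B_R$. Then the cutoff is never active.

For small $a$ and $\rho$ and large $N$, the guided law at $\sigma_c$ is therefore within expected total variation $2\epsilon$ of $p_{\sigma_c}$. If $A_{\min}\le a$, then $\sigma_c=\sigma_{\min}$, and **Theorem 1(a)** follows.

From now on $A_{\min}\ge1$, so $\sigma_c\le2a^{-2/d}n^{-1/d}$. At the same cost in total variation, we restart the sampler at $\sigma_c$ from $z\sim p_{\sigma_c}$, independent of everything else. We fix $z\in B_R$ and let $\mathcal B$ be the ball about $z$ of radius $A_0^2n^{-1/d}$ in the variable $x$. For large $n$, its double $2\mathcal B$ lies in $B_{R+1}$.

### A.3 A small-ball estimate

The *jet* of $\phi$ at $(u,t)$ is $(\phi,\nabla\phi,\nabla^2\phi)\in\mathbb R^\nu$, with derivatives in $u$ and $\nu=(d+1)(d+2)/2$.

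**Lemma 3.** *For every $k$ there is $L=L(k,d)\ge1$ with the following property. In a band with $A\ge1$, take $k$ points $(u_l,t_l)$ at pairwise distance at least $\eta\in(0,1]$. Suppose the $u_l$ lie in a ball of radius $2\sqrt d$ inside $\mathcal K$. Let $\mathcal J\in\mathbb R^{k\nu}$ list their jets. For every Borel set $\mathcal Z$,*

$$\mathbb P(\mathcal J\in\mathcal Z,\ \mathcal E)\le C\eta^{-L}\operatorname{vol}(\mathcal Z^+),$$

*where $\mathcal Z^+$ is the $m^{-1/2}$-neighborhood of $\mathcal Z$.*

*Proof.* Condition on the larger of the independent sets $S_0,S'$. Let $V$ list the jets of $\sqrt m$ times the kernel estimate of the other set, which has $N$ points.

By (5), $\Psi-\log\hat p_0=w\theta F(y)$ and $\Psi-\log\hat p'=w\theta F(y)-y$. As $|w|\theta\asymp A\sqrt m$ is large, both $F(y)$ and $F(y)-y/(w\theta)$ have inverses near $0$ with bounded derivatives. On $\mathcal E$, the jets of $y$ are thus a $Cm^{-1/2}$-Lipschitz function of $\mathcal J$. Hence $V$ is a $C$-Lipschitz function of $\mathcal J$.

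Now $V=m^{-1/2}\sum_Xf(X/\bar\sigma)$. The components of $f$ are the derivatives of order at most two of $k$ Gaussian kernels, with centers $u_l$ and precisions $t_l$. These components and the constant $1$ are linearly independent when the points $(u_l,t_l)$ are distinct. Indeed, exponentials of polynomials with nonconstant pairwise differences are linearly independent over the polynomials.

Their Gram determinant on the given ball is real analytic in the points. Łojasiewicz's inequality [16] says that, on a compact set, the absolute value of a real analytic function is at least a constant times a power of the distance to its zero set. So the least Gram eigenvalue is at least $c\eta^{L'}$ for some $L'(k,d)$. Since $p\ge c$ on the ball,

$$\operatorname{Var}\bigl(\xi\cdot f(X/\bar\sigma)\bigr)\ge c\,\bar\sigma^d\eta^{L'}|\xi|^2 .$$

The function $f$ is bounded. Symmetrizing and using $\cos s\le1-s^2/4$ for $|s|\le1$, we obtain

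$$|\mathbb Ee^{i\xi\cdot V}|\le\exp(-c\eta^{L'}|\xi|^2)\qquad\text{for }|\xi|\le c\sqrt m.$$

Esseen's inequality [15] bounds the probability that a random vector $V\in\mathbb R^D$ lies in a given ball of radius $r$ by $C_Dr^D\int_{|\xi|\le1/r}|\mathbb Ee^{i\xi\cdot V}|\,d\xi$. Take $r=Cm^{-1/2}$. The probability that $\mathcal E$ holds and $\mathcal J$ lies in a given ball of radius $m^{-1/2}$ is then at most $C\eta^{-L}m^{-k\nu/2}$. Finally, $\mathcal Z$ is covered by $Cm^{k\nu/2}\operatorname{vol}(\mathcal Z^+)$ such balls. ∎

### A.4 Regular bands

Fix the exponents

$$\gamma=\min(\alpha,\tfrac1{20}),\quad k_0=\Bigl\lceil\frac{4d+8}\gamma\Bigr\rceil,\quad\gamma'=\min\Bigl(\frac\gamma4,\frac1{L(k_0,d)}\Bigr),\quad\gamma''=\frac{\gamma'}{2d(2\nu+4)}.$$

In a band with $A\ge A_0$, put

$$\delta=A^{-\gamma},\qquad\eta=A^{-\gamma'},\qquad\Gamma=A^{\gamma''},\qquad\kappa=\Gamma^{-\nu}.$$

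Then $\Gamma\le A^{1/200}$ and $\kappa\ge\delta\ge m^{-1/2}$. Call the band *regular* if:

- **(R1)** $\|\phi\|_Q\le\Gamma$ for every cell meeting $2\mathcal B$, and $\sup_{[1,4]}|B|\le\Gamma$.
- **(R2)** For every $t$, each path in $\mathcal B$ joining two points at $u$-distance $1$ contains a point with $|\nabla\phi(\cdot,t)|>\kappa$.
- **(R3)** Every cell meeting $\mathcal B$ is degenerate for a set of times of measure at most $\eta$. A cell is *degenerate* at $t$ if it contains a point where $|\nabla\phi|\le\delta$ and $\nabla^2\phi$ has an eigenvalue in $[-\delta,\delta]$.

**Lemma 4.** *The probability that $\mathcal E$ holds and a given band with $A\ge A_0$ is not regular is at most $C/A$.*

*Proof.* At most $CA^{2d+2}$ cells meet $2\mathcal B$. The bound for (R1) follows from (7), (8) and Gaussian tails. Below we work on $\mathcal E$ and (R1).

Suppose (R2) fails along a path starting at $u_0$. The path contains points $u_1,\dots,u_k$ with $|u_l-u_0|=l/k$. Round $t$ and these points to a grid of mesh $\kappa/\Gamma$. The rounded points are $1/(2k)$ apart, and their gradients are at most $C\kappa$.

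There are at most $CA^{2d+2}(\Gamma/\kappa)^{d+1}$ choices of $(u_0,t)$, and then $C(\Gamma/\kappa)^{d-1}$ choices of each $u_l$. Each jet lies in a set whose neighborhood has volume at most $C\kappa^d\Gamma^{\nu-d}$. Since $(\Gamma/\kappa)^{d-1}\kappa^d\Gamma^{\nu-d}=1/\Gamma$, Lemma 3 bounds the failure probability by

$$CA^{2d+2}(\Gamma/\kappa)^{d+1}\Gamma^{-k}.$$

This is at most $C/A$ for a large fixed $k$.

For (R3), take $k=k_0$. Fix a cell and $k$ times that are $\eta/(4k)$ apart. If the cell is degenerate at these times, round the witnessing points to a grid of mesh $\delta/\Gamma$, with $C(\Gamma/\delta)^d$ choices each. The rounded jets have a gradient and one Hessian eigenvalue of size at most $C\delta$.

The neighborhood of this set of jets has volume at most $C\delta^{d+1}\Gamma^{\nu-d-1}$, as one sees by integrating the Hessian first along multiples of the identity. By Lemma 3, the cell is degenerate at all $k$ times with probability at most $C\eta^{-L}(\delta\Gamma^\nu)^k$.

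If the degenerate times have measure above $\eta$, their separated $k$-tuples have measure at least $(\eta/2)^k$. Fubini's theorem and a union bound over cells give failure probability at most

$$CA^{2d+2}\eta^{-L}(\delta\Gamma^\nu/\eta)^k\le CA^{2d+3-\gamma k/2}\le C/A.\qquad∎$$

Amplitudes grow geometrically from band to band. So all bands with $A\ge A_0$ are regular, except with probability $C/A_0+C/N$.

### A.5 Trajectories move little and see curvature

**Intermediate bands.** There are at most $C\log(A_0/a)$ bands below $\sigma_c$ with $A<A_0$. Each has at most $CA_0^{2d+2}$ cells meeting $\mathcal B$. For large $A_0$, with probability at least $1-\epsilon$, all their $Y_Q$ and $\sup|B|$ are at most $A_0^{1/2}$.

By (8), the speed in $u$ is then at most $CA_0^{3/2}$. The total displacement in $x$ is at most $CA_0^{3/2}\sigma_c$. For large $A_0$, the trajectory therefore finishes these bands in $\frac12\mathcal B$.

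**Energy.** Consider a regular band, up to any first exit from $\mathcal B$. By (6) and (R1),

$$\frac d{dt}\phi(u(t),t)\ge A|\nabla\phi|^2-\Gamma^2-\Gamma.$$

Integrating, and using (6) again,

$$A\int|\nabla\phi|^2\le8\Gamma^2,\qquad\int|\nabla\phi||\dot u|\le11\Gamma^2,\qquad\int|\dot u|^2\le22A\Gamma^2.\tag{10}$$

**Displacement.** Cut the trajectory each time it reaches distance $1$ from the previous cut, and put $\ell=\kappa/(4\Gamma)$. At most $3/\ell$ pieces last longer than $\ell$.

For any other complete piece, apply (R2) at its starting time. By (R1), a portion of length at least $\ell$ has $|\nabla\phi(u(t),t)|\ge\kappa/2$. The piece thus contributes at least $\kappa\ell/2$ to the second integral in (10).

There are consequently at most $C\Gamma^{2\nu+3}$ pieces, and the displacement in $u$ is at most $\Gamma^{2\nu+4}\le A^{1/d}$. In $x$ it is at most $n^{-1/d}A^{-1/d}$, which is summable over bands. So the trajectory never leaves $\frac34\mathcal B$.

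The output is now within $A_0^2n^{-1/d}$ of $z$, and $z$ is a data sample plus noise of level $\sigma_c$. This gives the coupling in **Theorem 1(b)**. The bound for $k$ balls follows by enlarging them and using that $p$ is bounded.

**Curvature.** Let $\lambda(t)$ be the largest eigenvalue of $\nabla^2\phi(u(t),t)$. In a regular band, the trajectory visits at most $C\Gamma^{d(2\nu+4)}=CA^{\gamma'/2}$ cells. By (R3), it spends time at most $CA^{-\gamma'/2}$ in degenerate cells. By (10), it has $|\nabla\phi|>\delta$ for time at most $8\Gamma^2/(A\delta^2)$. At all other times $|\lambda|>\delta$. For large $A_0$,

$$\int_1^4|\lambda|\,dt\ge\delta\ge A^{-1/20}.\tag{11}$$

Everything so far also holds for $\rho=0$.

### A.6 Trajectories leave saddles

Call a band *contracting* for the trajectory if

$$A\int_I\lambda\le7A^{5/6}\ \text{ for every interval }I\subset[1,4],\qquad A\int_1^4\lambda\le-A^{9/10}.\tag{12}$$

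**Lemma 5.** *Let $\rho>0$ and $A_1=\max\{A_0,(4\log(1/\rho))^{30}\}$. For a band with $A\ge A_1$, the probability that the events of A.4 and A.5 hold but (12) fails is at most $C/A$.*

*Proof.* Condition on training sets satisfying the bound on $\phi$ in (R1). Put

$$T=A^{-4/5},\qquad\mu=A^{-1/6},\qquad r=\frac1{8A\Gamma T}.$$

Divide $[1,4]$ into intervals of length $T$ and one remainder. An interval is *moving* if the trajectory leaves the ball of radius $r$ about its initial position. It is *unstable* if it starts in $\frac34\mathcal B$ with $\lambda\ge\mu$. Within that ball and interval, the Hessian differs from its initial value $H$ by at most $\Gamma(r+T)\le1/(4AT)$.

We claim that, given the past, an unstable interval is moving with probability at least $1/2$. Let $e$ be a unit top eigenvector of $H$, with eigenvalue $\lambda_0\ge\mu$. At elapsed time $s$, write the Brownian increment as $B^\circ(s)+g\,e\,s/\sqrt T$, where $g$ is standard normal and independent of $B^\circ$.

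Fix $B^\circ$, and suppose two values $g>g'$ both give trajectories that stay in the ball. Their difference $h$ starts at zero and solves

$$\dot h=A(H+\Theta(s))h+f(s)e,\qquad\|\Theta\|\le\frac1{4AT},\qquad f(s)\ge\frac{\rho(g-g')s}{32\sqrt T}.$$

Put $\tilde h=e^{-A\lambda_0s}h$ and $G(s)=\int_0^se^{-A\lambda_0s'}f(s')\,ds'$. Duhamel's formula gives $|\tilde h(s)-G(s)e|\le\frac14\sup|\tilde h|$. Hence $\sup|\tilde h|\le\frac43G(T)$ and $|\tilde h(T)|\ge\frac23G(T)$. Keeping only $s'\le T/2$ in $G(T)$,

$$1\ge|h(T)|\ge c\,\rho\,(g-g')\,T^{3/2}\exp(A^{1/30}/2).$$

Since $A\ge A_1$, this forces $g-g'\le1$. A set of diameter $1$ has Gaussian measure below $1/2$, which proves the claim.

Each moving interval contributes at least $r^2/T$ to $\int|\dot u|^2$. When (10) holds, there are at most $M=\lceil1408\,\Gamma^4A^{3/5}\rceil$ of them. By the claim and comparison with fair coins, the probability of at least $4M$ unstable intervals but at most $M$ moving ones is at most $e^{-M/2}$.

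On intervals of neither kind, $\lambda\le2\mu$. Outside the exceptional event,

$$\int_1^4\lambda_+\le6\mu+(5M+1)T\Gamma\le7A^{-1/6}.$$

This is the first part of (12). With (11), it gives $A\int\lambda\le14A^{5/6}-A^{19/20}\le-A^{9/10}$. ∎

### A.7 Counting the clusters

Call $z$ *successful* if the events of A.4 and A.5 hold and all bands with $A\ge A_1$ are contracting. We have shown that this has probability $1-O(\epsilon)$. Under the hypothesis of Theorem 1(c), there are at least two such bands.

Concatenate their time intervals, and define along a successful trajectory

$$\Lambda(t)=\int^t\bigl(A\lambda+A^{3/4}\bigr),$$

starting from zero. Here $A$ is always the amplitude of the current band. By (12), $\Lambda$ falls by at least $A^{9/10}/2$ across each band. It rises by at most $10(2^{d/2}A)^{5/6}$ within the next one. For large $A_0$, its maximum is therefore attained in the first band.

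Let that band have amplitude $A_*\le2^{d/2}A_1$ and top level $\sigma_*$. Round the maximizing time to a point $t_*$ of a grid of mesh $A_*^{-2}$. Then $\Lambda(t)\le\Lambda(t_*)+1$ for all $t$.

Consider another solution of (3), with the same training sets and $W$. Let $h(t)$ be its distance in $x$ from our trajectory, and suppose $h(t_*)\le\sigma_*/A_*$. The bias cancels in the difference. While $h\le\bar\sigma A^{-1/2}$, (R1) gives

$$\dot h\le\bigl(A\lambda+A\Gamma h/\bar\sigma\bigr)h\le\bigl(A\lambda+\tfrac12A^{3/4}\bigr)h.$$

Consequently

$$h(t)\le\frac{3\sigma_*}{A_*}\exp\Bigl(-\frac12\int_{t_*}^tA^{3/4}\Bigr).\tag{13}$$

The right side is below $\bar\sigma A^{-1/2}$ in the first two bands. From one band to the next, this threshold shrinks by the fixed factor $2^{1+d/4}$, while every complete band multiplies (13) by $\exp(-\frac32A^{3/4})$. So the threshold is never reached, and (13) holds to the end. The last band gives a final distance of at most $\sigma_{\min}e^{-\sqrt{A_{\min}}}$.

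Cover $\mathcal K$ by cubes of diameter $\sigma_*/A_*$. Label each successful $z$ by $t_*$ and by the cube its trajectory occupies at that time. Starting points with the same label end in one ball of the stated radius. Since $\sigma_*^{-d}=nA_*^2$, the number of labels is at most

$$CA_*^2\,(A_*/\sigma_*)^d=CnA_*^{d+4}.$$

This proves **Theorem 1(c)**. ∎

### A.8 One dimension without bias

Let $d=1$, $\rho=0$ and $A_1=\max\{A_0,\log^{30}n\}$. Only Lemma 5 needs replacing. We use a direction of the training noise in which the flow is monotone.

**The Gaussian limit.** Fix $n$ and $\sigma_{\min}$, and let $N\to\infty$. Apply the central limit theorem in a Sobolev space of high order, together with (5). The guided velocity converges in law in $C^1(\mathcal K\times[\sigma_{\min},1])$ to

$$v=\sigma^2\partial_x\Bigl[\log p_\sigma+n^{-1/2}\,\frac{\mathbb G(\varphi_\sigma(x-\cdot))}{p_\sigma}\Bigr].$$

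Here $\mathbb G$ is the centered Gaussian process with $\operatorname{Cov}(\mathbb Gf,\mathbb Gf')=\operatorname{Cov}_p(f,f')$.

Let $\psi$ be $\tanh$, centered and normalized under $p$. Put $g=\mathbb G\psi$, and condition on the part of $\mathbb G$ independent of $g$. For $X\sim p$ and standard normal $Z$,

$$\partial_gv=\sigma^2n^{-1/2}\,\partial_x\mathbb E[\psi(X)\mid X+\sigma Z=x]\ge c\,\sigma^2n^{-1/2}\quad\text{on }\mathcal K.$$

Indeed, the derivative in $x$ equals $\sigma^{-2}\operatorname{Cov}(\psi(X),X\mid x)>0$, and it extends continuously to $\psi'(x)>0$ at $\sigma=0$.

**Expansion is limited.** Run the flow of $\chi v$ from $z$. It stays in $\mathcal K$, and

$$\partial_gx(\tau)=\int^\tau J(\tau',\tau)\,(\chi\,\partial_gv)(x(\tau'),\tau')\,d\tau'\ge0,\qquad J(\tau',\tau)=\exp\int_{\tau'}^\tau\partial_x(\chi v).$$

Monotonicity gives $\mathbb E\,\partial_gx(\tau)\le\operatorname{diam}(\mathcal K)/\sqrt{2\pi}$.

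In a given band, let $U$ be the integral of $J(\tau',\tau)\chi(x(\tau'))$ over $\tau'<\tau$. Since $\bar\sigma=1/(nA^2)$, we get $\mathbb EU\le Cn^{5/2}A^4$. The functional $U$ is continuous in the velocity for the $C^1$ norm, and there are finitely many bands. So for all large $N$, the actual sampler satisfies $\mathbb P(U\ge n^3A^5)\le C/A$ in every band. We may average over $z$ before taking this limit.

On the events of A.4 and A.5, the cutoff is inactive. Then $\log J=A\int_I\lambda$ for the corresponding interval $I$, and this quantity is $CA\Gamma$-Lipschitz in the endpoints. Therefore $U\ge c(A\Gamma)^{-2}\max J$. When $U<n^3A^5$ and $A\ge A_1$, it follows that

$$A\int_I\lambda\le C\log(nA)\le A^{1/5}\quad\text{for every }I.\tag{14}$$

This gives the first part of (12).

**Contraction wins.** By (R1) and (10), the total variation of $\lambda$ is at most $C\Gamma^2A^{1/2}$. Split the band into at most $C\Gamma^2A^{1/2}/\delta$ intervals on which $\lambda$ oscillates by at most $\delta/12$. Where $\lambda$ changes sign, $|\lambda|\le\delta/12$, so (11) gives $\sum_I|\int_I\lambda|\ge3\delta/4$. Applying (14) to each interval,

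$$A\int_1^4\lambda\le-\tfrac34A\delta+C\Gamma^2A^{7/10}/\delta\le-A^{9/10}.$$

Thus (12) holds in all bands with $A\ge A_1$, up to an additional failure probability $C/A_0$. The count in A.7 now proves **Theorem 2**. ∎
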